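# Approximately unbiased tests of regions without a model, from a bounded number of one-step bootstrap replicates

Claude

*Autonomous unpublished manuscript*

**RUNNING HEAD: MODEL-FREE TESTS OF REGIONS**

## Summary

Shimodaira (2004a, b) proved that the three-step multiscale bootstrap gives a third-order accurate $p$-value for the hypothesis that a mean vector lies in a smooth region. His theorem requires a continuous exponential family, a simulator for that family, and exact bootstrap probabilities. We remove these requirements, while still recording only whether replicates fall in the region.

Eight one-step weighted bootstrap probabilities give an explicit third-order accurate $p$-value without any model, and finitely many give any prescribed order $k$. A randomized version has level error $O(n^{-k/2})$ for every nondegenerate distribution with finite moments, including discrete ones. Its expected number of replicates is bounded independently of the sample size and the dimension. Its loss of local power is inversely proportional to that number, and this rate is optimal.

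## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ on $\mathbb R^p$ with mean $\mu$. We wish to test $\mu\in\mathcal R$ when the region $\mathcal R$ is available only through a program that decides membership. This is the problem of regions of Efron and Tibshirani (1998). A $p$-value $\hat\alpha$ is *$k$th-order accurate* if
$$\Pr\{\hat\alpha<\alpha\}=\alpha+O(n^{-k/2}),\qquad \mu\in\partial\mathcal R. \tag{1.1}$$

The bootstrap probability of Felsenstein (1985) has $k=1$, and the two-level bootstrap of Efron, Halloran and Holmes (1996) has $k=2$. The multiscale bootstrap of Shimodaira (2002) has $k=3$ in the normal model. Shimodaira (2004a, b) extended this order to continuous exponential families by resampling in three successive steps. He left open nonparametric resampling, discrete data and misspecification of the model, and he noted that very many replicates are needed. Later work returned to the normal model. There Shimodaira (2014) reached $k=4$ by nested resampling around the nearest boundary point, and Terada and Shimodaira (2017) treated selective inference. Table 1 compares the accuracy results with ours.

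**Table 1.** *Conditions (A) and (C) are stated in Section 2.1, and $k$ is arbitrary.*

| Result | Distribution | Resampling | Replicates | Level error |
|---|---|---|---|---|
| Shimodaira (2004a, b) | continuous exponential family | three steps | infinite | $O(n^{-3/2})$ |
| Shimodaira (2014) | normal | nested | infinite | $O(n^{-2})$ |
| Theorem 1 | any, under (A) and (C) | one step | infinite | $O(n^{-3/2})$ |
| Theorem 2 | any, under (A) and (C) | one step | infinite | $O(n^{-k/2})$ |
| Theorem 3 | any, under (A) | one step | bounded mean | $O(n^{-k/2})$ |

When a smooth function defining the region can be evaluated, nonparametric accuracy of any order is classical. It is obtained by inverting Edgeworth expansions (Withers, 1983; Hall, 1983) or by nesting the bootstrap (Hall and Martin, 1988; Lee and Young, 2003). Hall (1986), Lam (2022) and He, Lam and Yan (2026) study inference with few replicates. The last of these obtains one-sided error $O(n^{-1})$ with few inner and many outer replicates. All of these methods use numerical values of a statistic, which a membership program does not return.

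We borrow several ideas.

- The pivot is built by Withers's inversion, and extrapolation in the scale is due to Shimodaira.
- Joint membership probabilities were used in the normal model by Shimodaira (2008).
- Weights with prescribed moments appear in Liu (1988) and Barbe and Bertail (1995), and Zhilova (2020) exploits a normal component in moment matching.
- Götze and Hipp (1978) showed that smooth test functions need no Cramér condition.
- Monte Carlo error is handled by a Bernoulli factory (Keane and O'Brien, 1994).

The main new step is Lemma 5. It recovers every quantity in the pivot as a smooth function of finitely many one-step probabilities, by a rule that is the same in all problems.

The results have some limitations. They are asymptotic for fixed $F$ and $\mathcal R$. The weights may be negative, and the constants for general $k$ have not been optimized. Our statistic is studentized, so it is related to Shimodaira's as $t$ is to $z$. We claim the same limiting power, but not higher-order equivalence of the two statistics.

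Section 2 states the theorems. Section 3 derives them from lemmas, which are proved in Section A.

## 2. One-step weighted bootstrap resampling.

### 2.1. Assumptions and replicates.

Write $\varepsilon=n^{-1/2}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $Z$ denotes a standard normal variable or vector. We use two conditions.

**(A)** All moments of $F$ are finite, and its covariance matrix $\Sigma$ is nonsingular. The mean $\mu$ lies on $\partial\mathcal R$, and near $\mu$ the Borel set $\mathcal R$ is one side of a $C^\infty$ hypersurface.

**(C)** $F$ has a nonzero absolutely continuous component.

Both hold for a continuous exponential family at an interior parameter value on a smooth boundary.

Power is evaluated for shifted observations $X_i+\varepsilon\xi$. We write $\lambda$ for the limit of $\sqrt n$ times the signed Mahalanobis distance from $\mu+\varepsilon\xi$ to $\partial\mathcal R$, positive outside $\mathcal R$. The benchmark is $\Phi(\lambda-z_\alpha)$, the limiting power of the signed likelihood ratio test in an exponential family at this distance.

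A *query* specifies weights $w_1,\dots,w_n$ with sum one and asks whether $\sum w_iX_i\in\mathcal R$. Our procedures have no other access to the data or to the region. An object is *universal* if it does not depend on $n$, $p$, $F$ or $\mathcal R$.

A law $Q$ on $\mathbb R^L$ is *admissible* if it is the law of
$$(\sqrt{t_1}Z_1,\dots,\sqrt{t_L}Z_L)+W',\qquad t_l>0, \tag{2.1}$$
where $W'$ is independent of $Z$, is centered, and has all moments finite. Draw independent rows $(W_{i1},\dots,W_{iL})\sim Q$ for $i=1,\dots,n$, and set
$$\bar X^*_l=\bar X+\frac1n\sum_{i=1}^nW_{il}(X_i-\bar X),\qquad 
\tilde\alpha(Q)=\Pr\{\bar X_1^*,\dots,\bar X^*_L\in\mathcal R\mid\text{data}\}.$$
Each replicate costs one query. We put $\tilde z(Q)=-\Phi^{-1}(\tilde\alpha(Q))$, $Q_0=N(0,1)$ and $\tilde z_0=\tilde z(Q_0)$. Statistics may be defined arbitrarily when a bootstrap probability equals 0 or 1.

### 2.2. Third-order accuracy from eight probabilities.

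Take $L=1$ and the eight laws of
$$W=(\tau^2-s_1-s_2)^{1/2}Z+(P_1-s_1)-(P_2-s_2),\qquad \tau^2\in\{1,2\},\quad s_1,s_2\in\{0,\tfrac13\},$$
where $P_1,P_2$ are independent Poisson variables with means $s_1,s_2$. The second, third and fourth cumulants of $W$ are $\tau^2$, $c_3=s_1-s_2$ and $c_4=s_1+s_2$. Solve the eight linear equations
$$\tau\tilde z(Q)=\beta_0+\beta_1\tau^2+c_3\Bigl(\frac{\beta_2}{\tau^2}+\frac{\beta_3}{\tau^4}\Bigr)+c_4\Bigl(\frac{\beta_4}{\tau^4}+\frac{\beta_5}{\tau^6}\Bigr)+c_3^2\Bigl(\frac{\beta_6}{\tau^6}+\frac{\beta_7}{\tau^8}\Bigr). \tag{2.2}$$
The system is nonsingular. For each $\tau$, the four pairs $(s_1,s_2)$ determine the coefficients of $1,c_3,c_4,c_3^2$, and the two scales then separate each pair of $\beta$'s.

With $\hat a=\beta_3/\beta_0^2$, define
$$\hat z=\beta_0-\beta_1-2\beta_2+2\beta_3-\hat a+\tfrac12\hat a^2(32\beta_0^3+31\beta_0)-\tfrac23\beta_4(3\beta_0^2+5)+\frac{\beta_0^3+\beta_0}{2n}. \tag{2.3}$$
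As a safeguard, use $\hat z=\tilde z_0$ when (2.3) is undefined or differs from $\tilde z_0$ by more than $n^{-1/4}$.

**Theorem 1.** *Under (A) and (C), the $p$-value $\Phi(-\hat z)$ satisfies (1.1) with $k=3$ for every $\alpha\ne1/2$. Its limiting power is $\Phi(\lambda-z_\alpha)$.*

The level $1/2$ is excluded because of the division by $\beta_0$. A similar division occurs in formula (5.6) of Shimodaira (2004a). The next theorem has no such exception.

### 2.3. Accuracy of any order.

**Theorem 2.** *For each $k$ there are universal admissible laws $Q_0,\dots,Q_M$ and a universal smooth function $\Psi_k$ on $(0,1)^{M+1}\times\mathbb R$ with the following property. Put*
$$\hat z_k=\Psi_k(\tilde\alpha(Q_0),\dots,\tilde\alpha(Q_M),\varepsilon).$$
*Under (A) and (C), $\Phi(-\hat z_k)$ satisfies (1.1) uniformly for $\alpha$ in compact subsets of $(0,1)$. Its limiting power is $\Phi(\lambda-z_\alpha)$.*

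### 2.4. Finitely many replicates and discrete data.

The following is our main result. Its probabilities include the Monte Carlo randomness, and (C) is not assumed.

**Theorem 3.** *Fix $k$ and $0<\alpha_0<1/2$. There are a universal constant $C=C(k,\alpha_0)$ and, for each integer $B\ge1$, a randomized $p$-value $\hat\alpha_{k,B}$ whose rule does not depend on $p$, $F$ or $\mathcal R$, with the following properties.*

*(i) All queries are chosen before any answer is seen. Their expected number is at most $CB$.*

*(ii) Under (A), for each $0<\delta<1$,*
$$\sup_{1\le B\le n^{1-\delta}}\ \sup_{0<\alpha<1}\bigl|\Pr\{\hat\alpha_{k,B}<\alpha\}-\alpha\bigr|=O(n^{-k/2}).$$

*(iii) Let $\alpha_0\le\alpha\le1-\alpha_0$. For fixed $B$, the limiting power is nondecreasing in $\lambda$. For each $\lambda$ it equals $\Phi(\lambda-z_\alpha)+O(1/B)$. If $B\to\infty$ with $n$, the limiting power is $\Phi(\lambda-z_\alpha)$.*

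Some randomization is needed in (ii). For Bernoulli data, every nonrandomized symmetric statistic has an atom of order at least $n^{-1/2}$. The rate in (iii) cannot be improved, even by adaptive queries.

**Theorem 4.** *Let $p=1$, $\mathcal R=(-\infty,0]$ and $X_i\sim N(\varepsilon\lambda,1)$, and fix $0<\alpha<1/2$. Consider any test based on queries, possibly randomized and adaptive, whose expected number of queries is at most $B\ge1$ for every data set. Suppose its rejection probability at $\lambda=0$ is $\alpha+o(1)$. Then its power at $\lambda>0$ is at most*
$$\Phi(\lambda-z_\alpha)-c/B+o(1),\qquad c=c(\alpha,\lambda)>0.$$

## 3. Asymptotic analysis.

### 3.1. The signed distance and the pivot.

Assume (A). Let $\rho(x,\Sigma)$ be the signed distance from $x$ to $\partial\mathcal R$ in the metric $\Sigma^{-1}$. It is smooth near the true parameter values. With $\hat\Sigma$ the sample covariance matrix with divisor $n$, put
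$$v=\varepsilon^{-1}\rho(\bar X,\hat\Sigma).$$

Fix a degree $r_0$, as large as the argument in hand requires. Let the components of $U(X)$ form an orthonormal basis in $L^2(F)$ of the centered polynomials of degree at most $r_0$, with first component $\nabla\rho\cdot(X-\mu)$. Put
$$S=\varepsilon\sum_iU(X_i),\qquad \mathcal E_n=\{|S|\le\log n\}.$$
Then $\Pr(\mathcal E_n^c)=O(n^{-K})$ for every $K$ (Bhattacharya and Ranga Rao, 1976, Corollary 17.12). Under alternatives, $\mathcal E_n$ is defined from the unshifted data, and $v$ converges in law to $N(\lambda,1)$.

**Lemma 1.** *Let $T=v+\sum_{j=1}^J\varepsilon^jP_j(v)$, where the coefficients of the polynomials $P_j$ are smooth functions of finitely many sample moments. There are polynomials $q_j$, with degrees bounded in terms of $j$ and the degrees of the $P$'s alone, such that for every $K$*
$$E\,g(T)=\int g\,\phi\,\Bigl(1+\sum_{j=1}^{K-1}\varepsilon^jq_j\Bigr)+O(\varepsilon^K). \tag{3.1}$$
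*For fixed $\delta\in(0,1)$ and constants $C_r$, this holds uniformly over $g$ with $|g^{(r)}|\le C_rn^{r(1-\delta)/2}$ for all $r\ge0$. Under (C), it also holds uniformly over indicators of half-lines.*

A *diagram* is a complete contraction of a product of central moment tensors $\mu_r$ ($r\ge2$) with derivative tensors $\nabla_x^s\rho(\mu,\Sigma)$ ($s\ge0$). Each index of a moment tensor is paired with an index of a derivative tensor. A pattern of contraction makes sense in every dimension.

Give $\mu_r$ the weight $2r-2$ and each derivative tensor the weight $-1$. Let $w(\gamma)$ be the total weight of a diagram $\gamma$. Let $\mathcal A$ be the linear span of the expressions $\varepsilon^j\gamma$ with $j\ge w(\gamma)$. This is an algebra. We regard its elements as statistics by evaluating them at the empirical distribution. In particular, $v\in\mathcal A$.

**Lemma 2.** *For each $k$ there is a universal $T_k\in\mathcal A$, of the form in Lemma 1, for which $q_1=\dots=q_{k-1}=0$.*

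The restriction $j\ge w(\gamma)$ will ensure that no bootstrap probability is multiplied by a positive power of $n$. This is why a bounded number of replicates suffices.

### 3.2. Recovering the pivot from bootstrap probabilities.

Condition on a data set in $\mathcal E_n$, shifted or not. Diagrams and bootstrap probabilities are affine invariant. We may therefore assume that the observations $x_i$ have mean 0 and covariance $I$, and that the outward normal at the nearest boundary point is the $p$th axis.

After magnification by $\sqrt n$, the replicates are $Y_l^*=\varepsilon\sum_iW_{il}x_i$. Write $y=(y',y_p)$. Within a ball of radius of order $\sqrt n$, the region is
$$y_p\le-v-h(y'),\qquad h(y')=\varepsilon^{-1}h_0(\varepsilon y'). \tag{3.2}$$
Here $h_0(0)=0$, $\nabla h_0(0)=0$, and each derivative of $h_0$ is bounded uniformly over the data. We cut off $h_0$ smoothly and let (3.2) define the region globally. By Markov's inequality, this changes bootstrap probabilities by less than any prescribed power of $\varepsilon$.

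Let $V(y)$ be the Euclidean signed distance to the boundary of this region, so that $V(0)=v$. Put
$$u_t(y)=\Pr\{y+\sqrt t\,Z\text{ satisfies (3.2)}\},\qquad \zeta_t(y)=-\sqrt t\,\Phi^{-1}(u_t(y)).$$
For a multi-index $\nu=(\nu_1,\dots,\nu_L)$ with $|\nu|\ge2$, define an operator on functions of $y_1,\dots,y_L\in\mathbb R^p$ by
$$D_\nu=\varepsilon^{|\nu|-2}\,\frac1n\sum_{i=1}^n\prod_{l=1}^L(x_i\cdot\nabla_{y_l})^{\nu_l}.$$

Let $\Phi_\Omega$ be the distribution function of $N_L(0,\Omega)$, and let $(G_1,\dots,G_L)\sim N(0,\Omega\otimes I_p)$. The probability that all the points $y_l+G_l$ lie in the region is
$$H(y,\Omega)=E\,\Phi_\Omega\bigl((-v-y_{lp}-h(y_l'+G_l'))_{l\le L}\bigr). \tag{3.3}$$

**Lemma 3.** *Let $Q$ be the law (2.1). Let $c=(c_\nu)_{2\le|\nu|\le K+1}$ be the cumulants of $W'$, and put $\Omega(c)=\operatorname{diag}(t_l)+\operatorname{cov}(W')$. Uniformly on $\mathcal E_n$, we have $\tilde\alpha(Q)=\Pi(c)+O(\varepsilon^K)$, where*
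$$\Pi(c)=\Bigl[\exp\sum_{|\nu|\ge3}\frac{c_\nu D_\nu}{\nu!}\Bigr]_{<K}H(y,\Omega(c))\Big|_{y=0}. \tag{3.4}$$
*The bracket retains the terms of degree less than $K$ in $\varepsilon$. In particular,*
$$\tilde\alpha(Q)=\Phi_{\Omega(c)}(-v,\dots,-v)+O(\varepsilon). \tag{3.5}$$

In Lemmas 4–6, error bounds are uniform on $\mathcal E_n\cap\{|v|\le A\}$ for every fixed $A$.

**Lemma 4.** *Uniformly for bounded $y$, and also after any fixed number of differentiations in $y$,*
$$V(y)=\sum_{t=1}^{2K}(-1)^{t-1}\binom{2K}{t}\zeta_t(y)+O(\varepsilon^K).$$

Call a statistic *recoverable* if, for each $K$, it equals
$$\Psi(\tilde\alpha(Q_1),\dots,\tilde\alpha(Q_M),\varepsilon)+O(\varepsilon^K)$$
for some universal admissible laws and some universal smooth $\Psi$ on $(0,1)^M\times\mathbb R$, none of which depends on $A$. By (3.5), the probabilities stay in a compact subset of $(0,1)$ when $|v|\le A$. Hence smooth functions of recoverable statistics are recoverable.

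**Lemma 5.** *Every element of $\mathcal A$ is recoverable.*

### 3.3. The third-order terms.

Repeated indices $a,b,c$ are summed over $1,\dots,p-1$, and $i,j,l$ over $1,\dots,p$. In the coordinates (3.2), write
$$h(y')=\hat d^{ab}y_ay_b+\hat e^{abc}y_ay_by_c+\cdots,\qquad \hat\kappa^{ijl}=\varepsilon\hat\mu_3^{ijl}.$$
Put
$$\hat d_1=\hat d^{aa},\quad \hat\kappa=\hat\kappa^{ppp},\quad \hat d_2=\hat d^{ab}\hat d^{ab},\quad \hat\omega=\hat d^{ab}\hat\kappa^{abp},\quad \hat m=\varepsilon^2\hat\mu_4^{pppp}.$$
The first two are $\varepsilon$ times smooth functions of the sample moments. The last three are $\varepsilon^2$ times such functions.

**Lemma 6.** *Up to $O(\varepsilon^3)$, the solution of (2.2) satisfies*
$$\beta_0=v,\quad\beta_1=\hat d_1-v\hat d_2,\quad\beta_2=-\tfrac16\hat\kappa+\tfrac13v\hat\kappa\hat d_1-v\hat\omega,\quad\beta_3=\tfrac16v^2\hat\kappa,\quad\beta_4=\tfrac18v\hat m.$$

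**Lemma 7.** *Under (A) and (C), the statistic*
$$\begin{aligned}T={}&v-\hat d_1+v(\hat d_2+2\hat\omega-\tfrac23\hat\kappa\hat d_1)+\tfrac16\hat\kappa(2v^2+1)\\&+\tfrac1{72}\hat\kappa^2(32v^3+31v)-\tfrac1{12}\hat m(3v^3+5v)+\frac{v^3+v}{2n}\end{aligned} \tag{3.6}$$
*satisfies $\sup_x|\Pr\{T\le x\}-\Phi(x)|=O(\varepsilon^3)$.*

### 3.4. Corrected membership indicators.

The next lemma converts membership indicators into a single indicator whose mean is a corrected $p$-value. Holtz, Nazarov and Peres (2011) prove sharper results for one coin, and Paes Leme and Schneider (2022) characterize existence for several coins. We give a short proof of the version needed here.

**Lemma 8.** *Let $f:[0,1]^M\to[\eta,1-\eta]$ be smooth, with $\eta>0$. From $M$ coins with unknown success probabilities $\pi=(\pi_1,\dots,\pi_M)$, one can produce a Bernoulli variable with mean exactly $f(\pi)$. The number of tosses is drawn in advance. Its mean is bounded in terms of $M$, $\eta$ and the $C^6$ norm of $f$.*

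### 3.5. Proof of Theorem 1.

On $\mathcal E_n\cap\{|z_\alpha|/2\le|v|\le2|z_\alpha|\}$, Lemma 6 gives $\hat a=\hat\kappa/6+O(\varepsilon^3)$. Substitution shows that (2.3) equals (3.6) up to $O(\varepsilon^3)$. The safeguard is inactive there for large $n$.

On the rest of $\mathcal E_n$, both $\Phi(\hat z)$ and $\Phi(T)$ equal $\Phi(v)+o(1)$, by (3.5) and the safeguard. Thus $\hat z$ and $T$ lie on the same side of $z_\alpha$. Lemma 7 now gives (1.1). The power follows from $\hat z-v\to0$ in probability. ∎

### 3.6. Proof of Theorem 2.

Apply Lemma 5 to $T_k$ with $K=k+1$ to obtain $\Psi$, and add $Q_0$ to the list of laws. Let $\chi$ be smooth, with $|\chi|\le1$ and $\chi(x)=x$ near 0. Define
$$\Psi_k=\tilde z_0+\chi(\Psi-\tilde z_0).$$
On $\mathcal E_n$ we have $T_k=v+o(1)$ and $\Phi(-\tilde z_0)=\Phi(-v)+O(\varepsilon)$. Hence, for each $A>2$ and large $n$,
$$\hat z_k=T_k+O(\varepsilon^{k+1})\ \text{ if }|v|\le A;\qquad \pm\hat z_k,\ \pm T_k\ge A-2\ \text{ if }\pm v>A. \tag{3.7}$$
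Lemmas 1 and 2 give $\Pr\{T_k>x\}=\Phi(-x)+O(\varepsilon^k)$ uniformly in $x$. Taking $A>|z_\alpha|+3$ proves (1.1). The power again follows from $\hat z_k-v\to0$ in probability. ∎

### 3.7. Proof of Theorem 3.

*Construction.* Put $A=z_{\alpha_0}+4$. Choose a smooth nonincreasing $\psi:\mathbb R\to(0,1)$ that equals $\Phi(-z)$ for $|z|\le A-3$ and is constant on each half-line $\pm z\ge A-2$.

By (3.5), there is a universal $0<\eta<\Phi(-A)$ such that all $\tilde\alpha(Q_j)$ lie in $[\eta,1-\eta]$ on $\mathcal E_n\cap\{|v|\le A\}$ for large $n$. Let $\iota:[0,1]\to(0,1)$ be smooth, nondecreasing, and equal to the identity on $[\eta,1-\eta]$. The function
$$f(\pi,\varepsilon)=\psi\bigl(\Psi_k(\iota(\pi_0),\dots,\iota(\pi_M),\varepsilon)\bigr)$$
is smooth on the compact set $[0,1]^{M+1}\times[0,1]$ and is bounded away from 0 and 1. The argument for (3.7) is unaffected by $\iota$. Therefore, at $\pi_j=\tilde\alpha(Q_j)$,
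$$f(\pi,\varepsilon)=\psi(T_k)+O(\varepsilon^{k+1})\quad\text{throughout }\mathcal E_n. \tag{3.8}$$

A coin with success probability $\tilde\alpha(Q_j)$ costs a fixed number of queries. Use Lemma 8 independently $B$ times, and let $N_B$ be the number of successes. The cost bound is uniform in $\varepsilon\in[0,1]$, which proves (i).

Let $U_0$ be an independent uniform variable on $(0,1)$. Let $G_B$ be the distribution function of $\operatorname{Bin}(B,\psi(Z))+U_0$. It is continuous and strictly increasing on $[0,B+1]$. Define
$$\hat\alpha_{k,B}=G_B(N_B+U_0).$$

*Level.* Put
$$b(\theta)=\Pr\{\operatorname{Bin}(B,\theta)+U_0<G_B^{-1}(\alpha)\},\qquad g=b\circ\psi.$$
Then $\int g\phi=\alpha$ exactly.

The likelihood ratio of $\theta+s$ to $\theta$ for Bernoulli trials $I_1,\dots,I_B$ is $\prod_i[1+s(I_i-\theta)/\{\theta(1-\theta)\}]$. Its coefficient of $s^r$ has mean square $\binom Br\{\theta(1-\theta)\}^{-r}$. Hence $|b^{(r)}|\le C_rB^{r/2}$ on the range of $\psi$, uniformly in $\alpha$, and the same type of bound holds for $g$. By (3.8) and Lemmas 1 and 2,
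$$\Pr\{\hat\alpha_{k,B}<\alpha\}=E\,g(T_k)+O(B^{1/2}\varepsilon^{k+1})=\alpha+O(\varepsilon^k),$$
uniformly for $B\le n^{1-\delta}$. This proves (ii).

*Power.* For fixed $B$, the limiting power is $\int g(z)\phi(z-\lambda)\,dz$. It is nondecreasing in $\lambda$ because $g$ is nondecreasing. Put $\ell(z)=e^{\lambda z-\lambda^2/2}$. For any $g:\mathbb R\to[0,1]$,
$$\Phi(\lambda-z_\alpha)-\int g\ell\phi=\int(1_{\{z>z_\alpha\}}-g)\{\ell-\ell(z_\alpha)\}\phi+\ell(z_\alpha)\Bigl(\alpha-\int g\phi\Bigr). \tag{3.9}$$

For $x$ near $\alpha$ we have $\Pr\{\psi(Z)\le x\}=x$. Hoeffding's inequality then gives $G_B(Bx)=x+O(B^{-1/2})$, so $G_B^{-1}(\alpha)/B=\alpha+O(B^{-1/2})$. A second application gives
$$|1_{\{z>z_\alpha\}}-g(z)|\le C\exp[-cB\min\{(z-z_\alpha)^2,1\}].$$
Thus (3.9) is $O(1/B)$. If $B\to\infty$, then $N_B/B-\psi(v)\to0$ in probability and $G_B^{-1}(\alpha)/B\to\alpha$, which gives the last assertion. ∎

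### 3.8. Proof of Theorem 4.

Let $Y=\sqrt n\bar X$. The residual vector $e=(X_i-\bar X)_i$ is independent of $Y$ and is standard normal on the hyperplane of vectors with sum zero. Let $g(y)$ be the rejection probability given $Y=y$. It does not depend on $\lambda$.

For $y>0$, a query $w$ asks whether $\varepsilon+w\cdot e/y\le0$. Suppose that the number $w\cdot e/y$ itself is revealed. Orthogonalizing the successive queries shows that each reveals at most one new independent $N(0,y^{-2})$ variable. Hence $g(y)$ is the rejection probability of a sequential test based on such variables, with expected sample size at most $B$.

By Wald's identity, the Kullback–Leibler divergence between the records of this test at $y$ and at $y'$ is at most $CB(y-y')^2$ for $y,y'\in[z_\alpha/2,2z_\alpha]$. Pinsker's inequality gives $|g(y)-g(y')|\le C\sqrt B\,|y-y'|$. Consequently, for a small $c_1=c_1(\alpha)>0$,
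$$1-g(z_\alpha+s)+g(z_\alpha-s)\ge\tfrac12,\qquad 0<s<c_1/\sqrt B.$$

In (3.9), the last term is $o(1)$ and the first integrand on the right is nonnegative. Also $|\ell(z)-\ell(z_\alpha)|\phi(z)\ge c_2|z-z_\alpha|$ near $z_\alpha$. The integral is therefore at least $c_2c_1^2/(4B)$. ∎

## A. Proofs of the lemmas.

### A.1. Proof of Lemma 1.

For $|S|\le2\log n$ we have $T=\Theta(S)$, where Taylor's theorem gives
$$\Theta(s)=s_1+\sum_{j=1}^K\varepsilon^j\Theta_j(s)+O(\varepsilon^{K+1}\log^Cn).$$
This expansion can be differentiated termwise. The $\Theta_j$ are polynomials whose degrees are bounded in terms of $j$ and the degrees of the $P$'s.

Let $\chi$ be a smooth cutoff equal to 1 for $|s|\le1$ and to 0 for $|s|\ge2$. Put $f(s)=g(\Theta(s))\chi(s/\log n)$. Then $E\,g(T)=Ef(S)+O(\varepsilon^K)$.

Let $\Xi$ be the Edgeworth measure of $S$ through order $\varepsilon^K$. For $|\theta|\le c\sqrt n$, the Fourier transforms of $\Xi$ and of the law of $S$ differ by at most $C\varepsilon^{K+1}e^{-|\theta|^2/5}$. This bound needs only moment conditions (Bhattacharya and Ranga Rao, 1976, Theorem 9.10). Since $|\hat f|\le C\log^Cn$, these frequencies contribute $O(\varepsilon^K)$ to Parseval's formula for $Ef(S)-\int f\,d\Xi$.

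For the remaining frequencies, integration by parts gives, for every $r$,
$$|\hat f(\theta)|\le C'_r(\log n)^{C'_r}\bigl(n^{(1-\delta)/2}/|\theta|\bigr)^r.$$
Their contribution is $O(\varepsilon^K)$ when $r$ is large.

Now assume (C), and let $d$ be the dimension of $U$. The components of $U$ are linearly independent modulo constants. So the polynomial map $(x_1,\dots,x_d)\mapsto\sum U(x_i)$ has a surjective differential somewhere, and hence almost everywhere. A sum of $d$ copies of $U(X)$ therefore has an absolutely continuous component, and Cramér's condition follows, as in Bhattacharya and Ghosh (1978).

Both Fourier transforms are then exponentially small for $|\theta|>c\sqrt n$. It is now enough that each derivative of $g$ be bounded by a power of $n$. The indicator of a half-line lies between two such functions that differ only on an interval of length $\varepsilon^K$.

It remains to expand $\int f\,d\Xi$. On the support of $f$ we have $\partial\Theta/\partial s_1=1+o(1)$, so we may replace the variable $s_1$ by $x=\Theta(s)$. The inverse map and the Jacobian have expansions in $\varepsilon$ with polynomial coefficients in $(x,s_2,\dots,s_d)$. Substitute them in the density of $\Xi$, expand, and integrate out $s_2,\dots,s_d$. Gaussian tails make the cutoff negligible. This gives (3.1) with an error depending on $g$ only through $\sup|g|$. The degree bounds in these operations do not involve $d$. ∎

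### A.2. Proof of Lemma 2.

Let $u$ be the boundary point nearest to $x$. Differentiating the minimum value $\rho^2=(x-u)^\top\Sigma^{-1}(x-u)$ in $x$ gives $\rho\nabla\rho=\Sigma^{-1}(x-u)$. Differentiating it in $\Sigma$, in the direction $\dot\Sigma$, then gives
$$\partial_\Sigma\rho[\dot\Sigma]=-\tfrac12\rho\,(\nabla\rho)^\top\dot\Sigma\,\nabla\rho. \tag{A.1}$$
This extends to $\rho=0$ by continuity.

We claim that every $R\in\mathcal A$ has an asymptotic expansion
$$E(R;\mathcal E_n)\sim\sum_j\varepsilon^ja_j(F), \tag{A.2}$$
where $a_j$ is a universal linear combination of diagrams of weight at most $j$.

Put $\Delta_r=n^{-1}\sum_i(X_i-\mu)^{\otimes r}-\mu_r$ for $r\ge1$, with $\mu_1=0$. Give $\Delta_r$ the weight $2r-2$ and $\varepsilon$ the weight $-1$. Each term of $R$ then has weight at most 0. Expand $R$ in the $\Delta$'s and take expectations. None of the steps increases the weight:

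- The tensor $\hat\mu_r$ is a signed sum of products of at most one $\mu_s$ or $\Delta_s$, $s\le r$, with copies of $\Delta_1$. Each product has weight at most $2r-2$.
- In the expansion of $\nabla^s\rho(\mu+\Delta_1,\Sigma+\Delta_2-\Delta_1^{\otimes2})$, an $x$-derivative adds $\Delta_1$, of weight 0. By (A.1), a $\Sigma$-derivative adds a tensor of weight at most 2 and two further derivative tensors, of total weight $-2$.
- The expectation of a product of $\Delta$'s is a sum of products of joint cumulants of order $b\ge2$. The joint cumulant of $\Delta_{r_1},\dots,\Delta_{r_b}$ is $\varepsilon^{2b-2}$ times a signed sum of products of central moments of total order $\sum r_i$. Its weight is at most $2\sum r_i-2-(2b-2)=\sum(2r_i-2)$.

A product of $s$ of the $\Delta$'s has expectation $O(\varepsilon^s)$, so each power of $\varepsilon$ receives finitely many contributions. On $\mathcal E_n$, the Taylor remainder can be made smaller than any power of $\varepsilon$. The restriction to $\mathcal E_n$ can be dropped from the polynomial terms by the Cauchy–Schwarz inequality. This proves (A.2).

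Start from $T_1=v$, and suppose that $T_j$ has been constructed. Let $\mathrm{He}_r$ be the Hermite polynomials. Let $a_{jr}$ be the coefficient of $\varepsilon^j$ in (A.2) for $R=\mathrm{He}_r(T_j)$. Applying Lemma 1 to $\mathrm{He}_r$, smoothly truncated at $C\log n$ and divided by $\log^rn$, shows that $a_{jr}(F)=\int\mathrm{He}_r\,q_j\phi$. Hence
$$q_j=\sum_{r\ge1}a_{jr}(F)\,\mathrm{He}_r/r!,$$
with a universal finite range of $r$. Define
$$T_{j+1}=T_j-\varepsilon^j\sum_{r\ge1}a_{jr}\,\mathrm{He}_{r-1}(v)/r!.$$
This belongs to $\mathcal A$.

For smooth compactly supported $g$, the correction changes $E\,g(T_j)$ by
$$-\varepsilon^j\sum_r\frac{a_{jr}(F)}{r!}\int g'\,\mathrm{He}_{r-1}\phi+o(\varepsilon^j)=-\varepsilon^j\int g\,q_j\phi+o(\varepsilon^j).$$
So $q_1,\dots,q_j$ all vanish for $T_{j+1}$. ∎

### A.3. Proof of Lemma 3.

Let $\varphi$ be the characteristic function of $W'$. The characteristic function of $(Y_1^*,\dots,Y_L^*)$ is
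$$\exp\Bigl(-\tfrac12\sum_lt_l|\theta_l|^2\Bigr)\prod_{i=1}^n\varphi(\varepsilon\theta_1\cdot x_i,\dots,\varepsilon\theta_L\cdot x_i).$$
On $\mathcal E_n$, the sample moments are bounded and $\max|x_i|=O(n^{1/4})$. For $|\theta|\le\log n$, we may therefore expand the logarithm of the product to any order. Its terms are $c_\nu D_\nu/\nu!$, with $\nabla_{y_l}$ replaced by $\sqrt{-1}\,\theta_l$. For $|\theta|>\log n$, the Gaussian factor makes the contribution negligible.

By Fourier inversion, the density agrees uniformly with its Edgeworth series to any prescribed order. Both have mass $O(\varepsilon^K)$ outside the ball of radius $1/\varepsilon$, whose volume is $O(\varepsilon^{-pL})$. Taking $pL+1$ extra terms thus gives an error $O(\varepsilon^K)$ in total variation. The extra terms themselves have total variation $O(\varepsilon^K)$.

Integrating the series over the $L$-fold product of the region gives (3.4). The case $K=1$, together with (3.3), gives (3.5). ∎

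### A.4. Proof of Lemma 4.

Use coordinates as in (3.2), but adapted to the boundary point nearest to $y$. Put $x=V(y)/\sqrt t$, $\sigma=\varepsilon\sqrt t$ and $R=\sigma^{-1}h_0(\sigma Z')$. Up to a negligible error,
$$u_t(y)=E\,\Phi(-x-R)=\Phi(-x-\Delta),$$
where the second equality defines $\Delta$. For bounded $x$ and small $\sigma$, $\Delta$ is a smooth function of $(x,\sigma)$ with bounded derivatives, and it vanishes at $\sigma=0$. We determine the form of its Taylor series in $\sigma$.

We have $\Phi(-x-s)=\Phi(-x)-\phi(x)J(x,s)$, where
$$J(x,s)=\int_0^se^{-xr-r^2/2}\,dr=s\,j(xs,s^2)$$
and $j$ is a power series with constant term 1. Thus $J(x,\Delta)=E\,J(x,R)$.

The law of $R/\sigma$ is unchanged when $\sigma$ changes sign. Hence $E R^r$ is $\sigma^r$ times a series in $\sigma^2$. It follows that $\sigma^{-1}E\,J(x,R)$ is a formal power series in $x\sigma$ and $\sigma^2$. Writing $\Delta=\sigma\Delta'$, the equation becomes
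$$\Delta'\,j(x\sigma\Delta',\sigma^2\Delta'^2)=\sigma^{-1}E\,J(x,R).$$
Solving it recursively shows that $\Delta'$ is also a formal power series in $x\sigma=\varepsilon V$ and $\sigma^2=\varepsilon^2t$. Therefore
$$\zeta_t\sim V+\varepsilon t\,\Delta'(\varepsilon V,\varepsilon^2t).$$

Up to $O(\varepsilon^{2K})$, this is a polynomial in $t$ of degree at most $K$ with constant term $V$. The binomial sum in the lemma evaluates that polynomial at $t=0$, so its error is $O(\varepsilon^{2K})$. All derivatives of $V$ and $\zeta_t$ are bounded on bounded sets. The Landau–Kolmogorov inequality then bounds each derivative of the error by $O(\varepsilon^K)$. ∎

### A.5. Proof of Lemma 5.

We shall obtain diagrams by differentiating $\Pi(c)$ in the cumulants of the weights. The following lemma replaces these derivatives by finitely many values. Its use of generic points is in the spirit of Sontag (2002).

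**Lemma 9.** *Let $\mathcal O$ be a connected open subset of a Euclidean space containing 0, and let $\mathcal O'\subset\mathcal O$ be open and nonempty. Let $f:\mathbb R\times\mathcal O\to\mathbb R^N$ be real analytic, and let $\Lambda$ be a partial derivative in $c$ evaluated at $c=0$. There are finitely many $c^j\in\mathcal O'$ and smooth functions $a_j$ on $\mathbb R$ such that*
$$\Lambda f(v,\cdot)=\sum_ja_j(v)f(v,c^j)\qquad\text{for all }v.$$

*Proof.* Let $r$ be the maximum over $v$ of the dimension of the span of $\{f(v,c):c\in\mathcal O\}$. We may assume $r\ge1$. For $\mathbf c=(c^1,\dots,c^r)$, consider the matrix with columns $f(v,c^j)$. Fix an $r\times r$ minor $\Delta(v;\mathbf c)$ that is not identically zero. Cramer's rule and analyticity give
$$\Delta(v;\mathbf c)f(v,c)=\sum_{j=1}^r\Delta(v;\mathbf c^{j\to c})f(v,c^j), \tag{A.3}$$
where $\mathbf c^{j\to c}$ has $c$ in place of $c^j$.

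Call $\mathbf c$ good at $v_0$ if $\Delta(\cdot;\mathbf c)$ has the least order of vanishing at $v_0$ among all tuples. That order is finite. Almost every tuple is good at $v_0$, because the corresponding Taylor coefficient is a nonzero analytic function of $\mathbf c$. For a good tuple, the ratios $\Delta(v;\mathbf c^{j\to c})/\Delta(v;\mathbf c)$ are analytic in $(v,c)$ for $v$ near $v_0$. Dividing (A.3) by $\Delta(v;\mathbf c)$ and applying $\Lambda$ gives the required identity near $v_0$.

Choose a tuple in $(\mathcal O')^r$ with $\Delta(\cdot;\mathbf c)\not\equiv0$. It is good except at countably many points. Choose a second tuple in $(\mathcal O')^r$ that is good at all of those points. A partition of unity in $v$ combines the local identities. ∎

Since $u_t(0)=\tilde\alpha(N(0,t))$, Lemma 4 shows that $v$ is recoverable. We next show that
$$D_{\nu^1}\cdots D_{\nu^q}\prod_{l=1}^Lu_{t_l}(y_l)\Big|_{y=0} \tag{A.4}$$
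is recoverable for any multi-indices $\nu^i$ with $|\nu^i|\ge2$ and any $t_l>0$.

Take $K>\sum_i(|\nu^i|-2)$. Formula (3.4) defines $\Pi(c)$ on the convex open set $\mathcal O$ where $\Omega(c)$ is positive definite, and $0\in\mathcal O$. At $c=0$ we have $H=\prod_lu_{t_l}(y_l)$. For $|\nu|=2$, the heat equation gives $\partial H/\partial c_\nu=D_\nu H/\nu!$. Hence (A.4) equals $\Lambda\Pi$, where
$$\Lambda=\prod_i\Bigl(\nu^i!\,\frac{\partial}{\partial c_{\nu^i}}\Bigr)\Big|_{c=0}.$$

Expand (3.3) and its $y$-derivatives in the parameter $\varepsilon$ of (3.2), holding $h_0$ and $v$ fixed. Moments of the $G_l'$ are polynomials in $\Omega$. We obtain
$$\Pi(c)=\sum_sb_sf_s(v,c)+O(\varepsilon^K). \tag{A.5}$$
Each $f_s$ is a monomial in $c$ times a partial derivative of $\Phi_{\Omega(c)}$ at $(-v,\dots,-v)$. The degree of the monomial and the order of the derivative are bounded in terms of $K$. The $f_s$ thus form a universal finite list of analytic functions. The coefficients $b_s$ depend on the data and on $n$, but not on $c$.

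Writing $G=(\Omega^{1/2}\otimes I)Z$ permits differentiation in $c$ under the expectation. The remainder bound in (A.5) therefore holds for each $c$-derivative as well, locally uniformly on $\mathcal O$.

An open set of cumulant vectors can be realized by actual weights. Take
$$W'=\sum_a a\,(P_a-s_a),\qquad a\in\{0,\dots,K+1\}^L,$$
with independent Poisson variables $P_a$ of means $s_a>0$. Then $c_\nu=\sum_as_aa^\nu$. The monomials $a^\nu$ with $|\nu|\le K+1$ are linearly independent on this grid. So the linear map $s\mapsto c$ is onto, and the image $\mathcal O'$ of the positive orthant is open.

Apply Lemma 9 to the list $(f_s)$, and let $Q_j$ be the law (2.1) corresponding to $c^j$. By (A.5) and Lemma 3,
$$\Lambda\Pi=\sum_ja_j(v)\,\tilde\alpha(Q_j)+O(\varepsilon^K).$$
Since $v$ is recoverable, so is (A.4).

Finally, let $\gamma$ be a diagram with $L$ derivative tensors and $q$ moment tensors. Let $\nu_l^i$ be the number of indices shared by the $i$th moment tensor and the $l$th derivative tensor. Since $\nabla^sV(0)=\varepsilon^{s-1}\nabla^s\rho$, at the empirical distribution we have
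$$\varepsilon^{w(\gamma)}\gamma=D_{\nu^1}\cdots D_{\nu^q}\prod_{l=1}^LV(y_l)\Big|_{y=0}.$$

Replace each $V$ by the sum in Lemma 4. By the chain rule, a derivative tensor of $\zeta_t$ is a sum of products of derivative tensors of $u_t$, with coefficients that are smooth functions of $u_t$. Up to $O(\varepsilon^K)$, the right side is therefore a sum of expressions (A.4), multiplied by universal smooth functions of the probabilities $u_t(0)$. Hence $\varepsilon^{w(\gamma)}\gamma$ is recoverable, and so is $\varepsilon^j\gamma$ for every $j\ge w(\gamma)$. ∎

### A.6. Proof of Lemma 6.

Apply Lemma 3 with $L=1$, $K=3$ and $\Omega=\tau^2$. Write $\partial=\partial/\partial y_p$. At $y=0$, expansion of (3.3) gives, up to $O(\varepsilon^3)$,
$$H=\{1+\tau^2\hat d_1\partial+\tfrac12\tau^4(\hat d_1^2+2\hat d_2)\partial^2\}\,\Phi((-v-y_p)/\tau),$$
and likewise for its $y_p$-derivatives. To the same accuracy,
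$$D_3H=(\hat\kappa\partial^3+6\hat\omega\partial^2)H,\qquad D_4H=\hat m\partial^4H,\qquad D_3^2H=\hat\kappa^2\partial^6H.$$
So $\tilde\alpha(Q)$ is the Edgeworth series, evaluated at $-v$, for the cumulants
$$\tau^2\hat d_1,\qquad \tau^2+2\tau^4\hat d_2+2c_3\hat\omega,\qquad c_3\hat\kappa,\qquad c_4\hat m.$$

Put $x=\tau^{-1}\{v+\tau^2(\hat d_1-v\hat d_2)-c_3v\hat\omega/\tau^2\}$. The Cornish–Fisher transformation gives
$$\tilde z(Q)=x+\frac{c_3\hat\kappa}{6\tau^3}(x^2-1)-\frac{c_4\hat m}{24\tau^4}(x^3-3x)+\frac{c_3^2\hat\kappa^2}{36\tau^6}(4x^3-7x)+O(\varepsilon^3).$$
After multiplication by $\tau$, this is (2.2) with the stated coefficients and with
$$\beta_5=-v^3\hat m/24,\qquad\beta_6=-7v\hat\kappa^2/36,\qquad\beta_7=v^3\hat\kappa^2/9.$$
The matrix of (2.2) is fixed and nonsingular, so the solution has error $O(\varepsilon^3)$. ∎

### A.7. Proof of Lemma 7.

By Lemma 1, it suffices to prove $E\,g(T)=\int g\phi+o(\varepsilon^2)$ for smooth compactly supported $g$.

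Use coordinates adapted to $F$, so that $\mu=0$, $\Sigma=I$, and the outward normal at $\mu$ is the $p$th axis. Symbols without hats denote population quantities. Put $Y=\sqrt n\bar X$ and $\Gamma=\hat\Sigma-I$. We write $\approx$ for equality up to $O(\varepsilon^3\log^Cn)$ on $\mathcal E_n$.

*Flat boundary.* Let $v^\flat=Y_p/\hat\Sigma_{pp}^{1/2}$. Let $T^\flat$ and $\hat\kappa^\flat$ be the quantities $T$ and $\hat\kappa$ for the region $y_p\le0$. The Edgeworth expansion of Student's statistic (Hall, 1992, Section 2.6) states that $\Pr\{v^\flat\le x\}$ equals
$$\Phi(x)+\phi(x)\Bigl[\frac\kappa6(2x^2+1)+\frac{m-3/n}{12}(x^3-3x)-\frac{\kappa^2}{18}(x^5+2x^3-3x)-\frac{x^3+3x}{4n}\Bigr]$$
up to $O(\varepsilon^3)$. On compact sets this is $\Phi(G(x))+O(\varepsilon^3)$, where
$$G(x)=x+\frac\kappa6(2x^2+1)+\frac{m-3/n}{12}(x^3-3x)+\frac{\kappa^2}{72}(13x-4x^3)-\frac{x^3+3x}{4n}.$$
Hence $E\,g(G(v^\flat))=\int g\phi+o(\varepsilon^2)$. Subtraction gives
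$$T^\flat-G(v^\flat)\approx\tfrac16(2Y_p^2+1)\{\hat\kappa^\flat-\kappa-(m-3/n-\tfrac32\kappa^2)Y_p\}.$$

For a standardized variable with skewness $s$, the influence function of the sample skewness is $x^3-s-3x-\frac32s(x^2-1)$. Its covariance with $x$ is $Ex^4-3-\frac32s^2$. So the expression in braces, divided by $\varepsilon^2$, is asymptotically centered normal and independent of $Y_p$. It follows that $E\,g(T^\flat)=\int g\phi+o(\varepsilon^2)$.

*Curved boundary.* Write the boundary as $y_p=-h(y')$, with $h(y')=d^{ab}y_ay_b+e^{abc}y_ay_by_c+\cdots$. Let $u$ be the boundary point nearest to $Y$ in the sample metric, and put $N=(\nabla h(u'),1)$. Then $u'=Y'+O(\varepsilon\log^Cn)$ and
$$v=\frac{N\cdot(Y-u)}{(N^\top\hat\Sigma N)^{1/2}},\qquad N\cdot(Y-u)\approx Y_p+h(Y'),$$
$$N^\top\hat\Sigma N\approx1+\Gamma_{pp}+4d^{ab}Y_a\Gamma_{bp}+4d^{ab}d^{ac}Y_bY_c.$$
The curvature $\hat d_1$ is half the trace of the second fundamental form at $u$ in the sample metric. The quantity $\hat\kappa$ is $\varepsilon$ times the sample skewness of $N\cdot X$. Therefore
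$$\begin{aligned}
v&\approx v^\flat+d^{ab}Y_aY_b(1-\tfrac12\Gamma_{pp})+e^{abc}Y_aY_bY_c-2Y_p(d^{ab}Y_a\Gamma_{bp}+d^{ab}d^{ac}Y_bY_c),\\
\hat d_1&\approx d_1+d^{ab}\Gamma_{ab}-\tfrac12d_1\Gamma_{pp}+3e^{aab}Y_b,\\
\hat\kappa&\approx\hat\kappa^\flat+6d^{ab}\kappa^{bpp}Y_a.
\end{aligned}$$
Substitution in (3.6) gives $T\approx T^\flat+R_1+R_2$, where $R_1=d^{ab}Y_aY_b-d_1$ and
$$R_2=R_1(\tfrac23\kappa Y_p-\tfrac12\Gamma_{pp})-d^{ab}\Gamma_{ab}-2Y_p(d^{ab}Y_a\Gamma_{bp}+d^{ab}d^{ac}Y_bY_c)+(d_2+2\omega)Y_p+R_{\rm odd}.$$
Here $R_{\rm odd}$ is a polynomial in $Y$ of order $\varepsilon^2$ that is odd in $Y'$. Up to $o(\varepsilon^2)$, the difference $E\,g(T)-E\,g(T^\flat)$ is
$$E[g'(Y_p)R_1]+E[g''(Y_p)(T^\flat-Y_p)R_1]+E[g'(Y_p)R_2]+\tfrac12E[g''(Y_p)R_1^2]. \tag{A.6}$$

Put $I=\int g''\phi=\int xg'\phi$. The first term of (A.6) has mean zero under the normal law. Its one-term Edgeworth correction is $\frac16\kappa^{ijl}E\,\partial_i\partial_j\partial_l[g'R_1]=\omega I$, with the expectation taken under that law.

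The other three terms are of order $\varepsilon^2$. They can be evaluated under the joint normal limit of $Y$ and $\Gamma/\varepsilon$, in which $E(\Gamma_{ij}\mid Y)=\kappa^{ijl}Y_l$.

- The leading part of $T^\flat-Y_p$ is $-\frac12Y_p\Gamma_{pp}+\frac16\kappa(2Y_p^2+1)$. Since $R_1$ is centered, even in $Y'$ and independent of $Y_p$, the second term vanishes.
- We have $E(R_2\mid Y_p)=\{-\omega-2(\omega+d_2)+d_2+2\omega\}Y_p$, so the third term is $-(\omega+d_2)I$.
- We have $ER_1^2=2d_2$, so the fourth term is $d_2I$.

The four terms sum to zero. ∎

### A.8. Proof of Lemma 8.

Toss each coin $N$ times, and let $\hat\pi$ be the vector of frequencies. The Bernstein operator $\mathcal B_NP(\pi)=E\,P(\hat\pi)$ maps the polynomials of degree at most $d$ in each variable into themselves. Taylor's theorem and Markov's inequality for polynomials give, in the supremum norm,
$$\|\mathcal B_NP-P\|\le\frac1{8N}\sum_i\|\partial_i^2P\|\le\frac{Md^4}{2N}\|P\|.$$
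For $N\ge Md^4$, the operator is therefore invertible on this space. The statistic $(\mathcal B_N^{-1}P)(\hat\pi)$ is an unbiased estimator of $P(\pi)$, and
$$\|\mathcal B_N^{-1}P-P\|\le(Md^4/N)\|P\|. \tag{A.7}$$

By Jackson's theorem, there are polynomials $f_j$ of degree at most $d_j=2^jd_0$ in each variable with $\|f-f_j\|\le Cd_j^{-6}$. We randomize the resulting telescoping series, as in Rhee and Glynn (2015). Draw $J\ge1$ with probabilities $p_j=31\cdot32^{-j}$. Estimate $f_J-f_{J-1}$ without bias from $Md_J^4$ tosses of each coin, and divide by $p_J$. The result has mean $f(\pi)-f_0(\pi)$. By (A.7), its absolute value is at most $C'd_0^{-6}$.

Choose $d_0$ so that this bound and $\|f-f_0\|$ are both at most $\eta/3$. Add an unbiased estimator of $f_0(\pi)$ based on $N_0$ tosses of each coin, with $N_0$ so large that the right side of (A.7) is at most $\eta/3$. The sum lies in $[0,1]$ and has mean $f(\pi)$. Output a success with that probability.

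The expected number of tosses of each coin is $N_0+Md_0^4\sum_jp_j16^j$, which is finite. ∎
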